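# Transformation selection in multivariate histograms at the cost of the marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformed histogram on $\mathbf R^d$ is determined by an increasing transformation of each axis and a partition into boxes. We show that both can be selected from the data, with no parametric restriction on either. For every density, the expected $L_1$ error is at most a constant, depending only on $d$, times the sum of three terms: the error of the best transformed histogram, the errors of arbitrary estimates of the $d$ marginals computed from a third of the sample, and $1/\sqrt n$. For $d\ge2$, neither of the last two terms can be removed.

**Keywords and phrases.** Multivariate density estimation, transformed histogram estimate, oracle inequality, known marginals, packings.

**Mathematics Subject Classifications:** Primary 62G07.

## §1. Introduction

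Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $\mathbf R^d$, with marginals $f_1,\dots,f_d$, and let $\mu_n$ be the empirical measure. A transformed histogram is obtained by rescaling the axes, constructing a histogram, and mapping it back.

To define it, let $T=(T_1,\dots,T_d)$, where each $T_j:\mathbf R\to\mathbf R$ is strictly increasing and locally absolutely continuous, and put $g(x)=\prod_jT_j'(x_j)$. Let $\mathcal P$ be a finite or countable partition of $\mathbf R^d$ into boxes (products of intervals) $A$ with $0<\int_Ag<\infty$. For $\theta=(T,\mathcal P)$, the estimate is

$$f_{n,\theta}(x)=\mu_n(A)\,\frac{g(x)}{\int_Ag},\qquad x\in A\in\mathcal P .$$

Denote the set of all such pairs by $\Theta^*$ and the $L_1$ norm by $\|\cdot\|$, and write

$$R_n(f,\theta)=\mathbf E\|f_{n,\theta}-f\|,\qquad R_n^*(f)=\inf_{\theta\in\Theta^*}R_n(f,\theta).$$

Devroye and Lugosi (2004) look for selection rules whose expected error is at most a constant times the best error in a family, plus a small additive term. They obtain the additive term $O(\sqrt{\log n/n})$ for regular grids and for finitely parametrized variable bin widths, under a moment condition. After one fixed transformation, they obtain it for all densities. Since the $L_1$ distance is invariant under every $T$, no scale is preferable a priori, and one would like the data to choose $T$ as well.

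There is an evident obstacle. If $f$ is a product density, then $R_n^*(f)=0$: take a single cell and let $T_j'$ approach $f_j$. The additive term must therefore cover the cost of estimating a marginal. We prove that, apart from a term $1/\sqrt n$, this is the only obstacle. Given any univariate densities $q_1,\dots,q_d$, we construct an estimate $f_n$ such that, for all $f$ and $n$,

$$\mathbf E\|f_n-f\|\le C_d\Big(R_n^*(f)+\sum_{j=1}^d\|q_j-f_j\|+\frac1{\sqrt n}\Big)\tag{1}$$

(Theorem 1). There is no logarithmic factor and no condition on $f$. The competing partitions need not be grids or trees. By splitting the sample, the $q_j$ may be estimated, and the final estimate may itself be a transformed histogram (Theorem 2). When the marginals range over a given class and $d\ge2$, the best additive term is then determined by the univariate minimax risk of that class (Theorem 3). We make no claim about the growth of $C_d$ or about computation time.

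Knowing the marginals does not tell us which transformation to use. The natural guess, passing to the copula, can fail completely. In §7 we give densities with uniform marginals for which $R_n^*\le2n^{-1/4}$, while every ordinary histogram on boxes has error bounded away from zero.

Transformations have mostly been studied for kernel estimates; see Devroye and Györfi (1985), Wand, Marron and Ruppert (1991), and Ruppert and Cline (1994). Devroye and Lugosi (2001) select them from finite-dimensional families by the method of Yatracos (1985). For another infinite-dimensional parameter, the bandwidth function of a variable kernel estimate, Devroye and Lugosi (2000) show that tuning within a constant factor is impossible. Liu, Lafferty and Wasserman (2009) allow unknown monotone transformations of a normal vector. Estimation with known marginals goes back to Deming and Stephan (1940); see also Bickel, Ritov and Wellner (1991). The densities $\mathbf Ef_{n,\theta}$ are relatives of the quasi-independence models of Goodman (1968).

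For ordinary histograms with $k$ unknown cells, the estimation error $\sqrt{k/n}$ is attained on the line by Acharya, Diakonikolas, Li and Schmidt (2017). For $k$ boxes in $\mathbf R^d$, Diakonikolas, Li and Schmidt (2018) give a fast algorithm that loses logarithmic factors, and a Vapnik–Chervonenkis bound that yields $\sqrt{kd\log(kd)/n}$. Bounds in terms of $k$ alone cannot give (1), because $R_n$ charges only $\min(p,\sqrt{p/n})$ for a cell of probability $p$. We know of no earlier oracle inequality over all monotone transformations.

The Yatracos sets of our family shatter arbitrarily large samples. In §3 we replace them by bounded tests that examine large cells at coarse resolution, and show that whatever these tests miss is visible in the marginals. In §§4–5 we control the tests by exploiting the disjointness of the cells. The counting argument combines the method of Kleitman and Winston (1982) with an $L_2$ overlap bound of the kind used by Córdoba (1977). The final penalized comparison follows the pattern of Baraud, Birgé and Sart (2017).

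## §2. The candidates

Sets are identified up to null sets. The letter $C$ and the sign $\lesssim$ denote constants that depend only on $d$. An integer $\ell_0\ge1$ will be fixed in §6. Until then, constants do not depend on it, and we assume $n\ge2^{\ell_0}$.

Fix $q_1,\dots,q_d$ and put $\delta=\sum_j\|q_j-f_j\|$. Mixing each $q_j$ with a Cauchy density, with weight $1/n$, makes it positive and increases $\delta$ by at most $2d/n$. We then apply the distribution function of $q_j$ to the $j$-th coordinate. This changes neither $L_1$ distances nor $R_n^*$. Thus we may work on the unit cube, with every $q_j$ uniform.

It is convenient to approximate $nf$ rather than $f$. A *candidate* is a function

$$h=\sum_Bm_B\,\frac{g\,1_B}{\int_Bg},\qquad g(x)=\prod_jT_j'(x_j),$$

together with a representation having the following properties.

* The boxes $B$ are disjoint and finite in number, $m_B\ge2^{\ell_0}$, and $\sum_Bm_B\le n$.
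* Each $T_j$ is nonnegative, continuous, strictly increasing and piecewise linear on $[0,1]$. Its knots are among the endpoints of the $j$-th sides of the boxes.
* Each $T_j$ maps the $j$-th side of every box onto a dyadic interval.

The zero function is allowed. The *level* of a box is $\ell(B)=\lfloor\log_2m_B\rfloor$. With $h_j$ denoting the marginals of $h$, put

$$\Psi(h)=\sum_B2^{\ell(B)/2},\qquad M(h)=\sum_j\|h_j-n\|.$$

For each finite list of levels, choose a countable $L_1$-dense subset of the candidates with those levels. Let $\mathcal H$ be the union of these subsets.

**Lemma 1.** *There is $h\in\mathcal H$ with*

$$\|h-nf\|+\Psi(h)+M(h)\lesssim2^{\ell_0/2}\big(nR_n^*(f)+\sqrt n\big)+n\delta .$$

**Proof.** Fix $\theta$, and write $R=R_n(f,\theta)$, $\bar f=\mathbf Ef_{n,\theta}$ and $p_A=\int_Af$. Then $R\ge\|\bar f-f\|$ by Jensen's inequality, and $R\ge\sum_A\mathbf E|\mu_n(A)-p_A|$.

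A centered binomial variable $Z$ of variance $\sigma^2$ has $\mathbf EZ^4\le\sigma^2+3\sigma^4$. Hölder's inequality therefore gives $\mathbf E|Z|\ge\min(\sigma^2,\sigma)/2$. At most one cell has $p_A>1/2$, so

$$\|\bar f-f\|\le R,\qquad \sum_A\min(np_A,\sqrt{np_A})\le4nR+\sqrt n.\tag{2}$$

Each side of $T(A)$ is bounded. It is the union of its maximal dyadic subintervals, of which at most two have any given length. Taking products splits $A$ into boxes $B$ whose masses $m_B=n\int_B\bar f$ satisfy $\sum_{B\subset A}\sqrt{m_B}\le7^d\sqrt{np_A}$. Hence

$$\sum_B\min(m_B,\sqrt{m_B})\lesssim nR+\sqrt n .$$

Delete from $n\bar f$ the boxes with $m_B<2^{\ell_0}$, and call the result $\tilde h$. The deleted mass is $\lesssim2^{\ell_0/2}(nR+\sqrt n)$, and $\Psi(\tilde h)\lesssim nR+\sqrt n$. Also $M(\tilde h)\le d\|\tilde h-nf\|+n\delta$.

Now interpolate $T_j$ linearly between the endpoints of the remaining sides, extend it linearly to $[0,1]$, and add a large power of two. With the same masses, this gives a candidate $h$. On each cell of the grid formed by these endpoints, $\tilde h$ is a product function and $h$ is its average. The distance between two product densities is at most the sum of the distances between their factors. Since $h_j$ is the average of $\tilde h_j$ over the grid intervals,

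$$\|h-\tilde h\|\le\sum_j\|h_j-\tilde h_j\|\le2M(\tilde h),\qquad M(h)\le M(\tilde h).$$

Finally, choose $\theta$ with $R\le R_n^*(f)+1/\sqrt n$, and approximate $h$ by a member of $\mathcal H$ with the same levels. □

## §3. The tests

We begin with an inequality for probability vectors. It shows that two vectors are close if they are locally almost proportional, and it does so with weights whose sums are bounded.

Let $\pi,\pi'$ be probability vectors on a finite interval of integers, with the same support. With $0/0=0$, define

$$e_l=\frac{\pi_l}{\sum_{k\ge l}\pi_k},\qquad e_l'=\frac{\pi'_l}{\sum_{k\ge l}\pi'_k},\qquad\eta_l=\min(e_l,e_l'),$$

$$w_{l,l}=1,\qquad w_{k,l}=\eta_l\exp\Big(-\sum_{l<i<k}\eta_i\Big)\quad(k>l).\tag{3}$$

**Lemma 2.** *We have $\sum_{l\le k}w_{k,l}\le3$ for every $k$. For any numbers $y_l,y_l'\ge1$,*

$$\|\pi-\pi'\|\lesssim\sum_l\Lambda_l,\qquad\text{where}\quad\Lambda_l=\sum_{k\ge l}w_{k,l}\,|y_l\pi_k-y_l'\pi_k'| .$$

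**Proof.** The first claim follows by telescoping, since $\eta_l\le2(1-\exp(-\eta_l))$.

Discard the indices outside the support, so that the last index has $\eta_l=1$. Proceeding from the left, cut the indices into consecutive blocks on each of which $1\le\sum\eta_l<2$. Let $b_i,b_i'$ be the masses of block $i=1,2,\dots$, with value zero after the last block. Under either vector, a block carries at least a fraction $1-1/e$ of the mass that remains at its start. In particular, $b_1,b_1'\ge1/2$, and the ratios $s_i=b_{i+1}/b_i$ and $s'_i=b'_{i+1}/b'_i$ are at most $0.6$.

Fix $l$ in block $i$. Let $S,S'$ be the masses of the indices $k>l$ in blocks $i$ and $i+1$. Put $\tilde e_l=\pi_l/(\pi_l+S)$ and $\tilde e_l'=\pi_l'/(\pi_l'+S')$. Then $\tilde e_l\le2e_l$ and $\tilde e'_l\le2e'_l$. Suppose that $\tilde e_l'\le\tilde e_l$, so that $\tilde e_l'\le2\eta_l$. Since $w_{k,l}\ge\eta_l\exp(-4)$ within the two blocks,

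$$(\tilde e_l-\tilde e_l')\,y_l(\pi_l+S)=(1-\tilde e_l')(y_l\pi_l-y_l'\pi_l')-\tilde e_l'(y_lS-y_l'S')\lesssim\Lambda_l .$$

By symmetry, $|\tilde e_l-\tilde e_l'|\min(\pi_l+S,\pi_l'+S')\lesssim\Lambda_l$ in all cases.

Condition $\pi$ and $\pi'$ on blocks $i$ and $i+1$, and merge block $i+1$ into one point. Let $\tau_i$ be the $L_1$ distance between the resulting laws. They can be generated by scanning block $i$ and stopping at $l$ with probability $\tilde e_l$ or $\tilde e_l'$. Coupling the two scans step by step gives

$$\min(b_i,b_i')\,\tau_i\lesssim\sum_{l\in\text{block }i}\Lambda_l.\tag{4}$$

Block $i$ has probability at least $1/2$ under both conditional laws. Therefore

$$|s_i-s_i'|+\sum_{l\in\text{block }i}\Big|\frac{\pi_l}{b_i}-\frac{\pi_l'}{b_i'}\Big|\lesssim\tau_i .$$

The numbers $x_i=|b_i/b_1-b_i'/b_1'|$ thus satisfy $x_1=0$ and $x_{i+1}\le0.6\,x_i+C\min(b_i,b_i')\tau_i$. Moreover, $\sum_i|b_i-b_i'|\le2\sum_ix_i$ by normalization. Consequently

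$$\|\pi-\pi'\|\le\sum_i|b_i-b_i'|+C\sum_i\min(b_i,b_i')\tau_i\lesssim\sum_i\min(b_i,b_i')\tau_i,$$

and (4) completes the proof. □

Now fix candidates $h,h'$. A box $B$ of either candidate is *good* if $\int_B|h-h'|\le m_B/2$, and *bad* otherwise. Let $\Omega$ be the set of points that lie in a good box of $h$ and in a good box of $h'$. For $x\in\Omega$, let $\ell(x)$ be the smaller of the levels of these two boxes. Put $\Omega_l=\{x\in\Omega:\ell(x)\ge l\}$ for $l\ge\ell_0$.

The endpoints of the sides of the good boxes of level at least $l$ define a product grid $\mathcal G_l$. These grids become coarser as $l$ increases. Let $h^l,h'^l$ be the averages of $h,h'$ over the cells of $\mathcal G_l$.

Fix an axis $j$, and let $a_k,a_k'$ be the $j$-th marginals of $h1_{\{\ell=k\}}$ and $h'1_{\{\ell=k\}}$. They vanish at the same points. If $I$ is an interval of $\mathcal G_l$ on this axis and $k\ge l$, then

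$$a_k(t)=m_k(I)\gamma_I(t),\qquad a_k'(t)=m_k'(I)\gamma_I'(t),\qquad t\in I.\tag{5}$$

Here $m_k(I)=\int_Ia_k$, and $\gamma_I$ is the $j$-th factor of $g$, normalized to be a density on $I$. Primed quantities refer to $h'$.

Normalize $(a_k(t))_k$ and $(a'_k(t))_k$ to probability vectors, and let $w^{(j)}_{k,l}(t)$ be the weights (3). If the vectors vanish, take all $\eta_l=0$. By (5), $\eta_l(t)$ is constant on the intervals of $\mathcal G_l$, and hence so is $w^{(j)}_{k,l}(t)$. Define

$$W_l(x)=1_{\Omega_l}(x)\sum_{j=1}^dw^{(j)}_{\ell(x),l}(x_j),\qquad\phi_l=W_l\operatorname{sign}(h'^l-h^l),$$

$$\phi_{h,h'}=1_{\Omega^c}\operatorname{sign}(h'-h)+\sum_{l\ge\ell_0}\phi_l .$$

Then $\phi_{h',h}=-\phi_{h,h'}$. By Lemma 2, $\sum_lW_l\le3d$, and so $|\phi_{h,h'}|\le3d$.

**Lemma 3.** *There is $c_1=c_1(d)>0$ such that, for all candidates $h,h'$,*

$$\int\phi_{h,h'}(h'-h)\ge c_1\|h-h'\|-M(h)-M(h').$$

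**Proof.** Since $W_l$ is constant on the cells of $\mathcal G_l$, the left side equals

$$S=\int_{\Omega^c}|h-h'|+\sum_l\int W_l\,|h^l-h'^l| .$$

On a cell $E=\prod_jI_j$ of $\mathcal G_l$ contained in $\{\ell=l\}$, both candidates are product functions. Hence

$$\int_E|h-h'|\le\int_E|h^l-h'^l|+\Big(\int_Eh\Big)\sum_j\|\gamma_{I_j}-\gamma'_{I_j}\| .$$

We have $W_l\ge1$ on $E$, and (5) gives $m_l(I)\|\gamma_I-\gamma_I'\|\le2\int_I|a_l-a_l'|$. It therefore suffices to prove, on each axis $j$, that

$$\sum_k\|a_k-a_k'\|\lesssim S+\|h_j-h_j'\|.\tag{6}$$

Put $a=\sum_ka_k$ and $a'=\sum_ka_k'$. Then $\|a-a'\|\le\|h_j-h_j'\|+S$. At a point $t$ with $a(t)>0$, let $\pi_k=a_k/a$ and $\pi_k'=a_k'/a'$, so that

$$\sum_k|a_k-a_k'|\le|a-a'|+\min(a,a')\,\|\pi-\pi'\| .$$

Apply Lemma 2 with

$$y_l=\frac a{\min(a,a')}\cdot\frac{\gamma_I+\gamma_I'}{\gamma_I},\qquad y_l'=\frac{a'}{\min(a,a')}\cdot\frac{\gamma_I+\gamma_I'}{\gamma'_I},$$

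where $I$ is the interval of $\mathcal G_l$ containing $t$. By (5),

$$\min(a,a')\,\Lambda_l=(\gamma_I+\gamma_I')\sum_{k\ge l}w^{(j)}_{k,l}\,|m_k(I)-m_k'(I)| .$$

The last sum is constant on $I$, and is at most $\int_{\{x_j\in I\}}W_l|h^l-h'^l|$. The factor before it integrates to $2$ over $I$. Summing over $I$ and $l$ proves (6). □

## §4. Counting packings

Suppose that each axis is cut into at most $N$ intervals, called *atoms*. Products of atoms are *atomic cells*. A *frame* consists of one binary tree per axis, in which every internal node has two children and the leaves are the atoms in their natural order. There are at most $4^{dN}$ frames.

Identify a node with the union of the atoms below it. Each node carries a probability density, which spreads mass $2^{-i}$ uniformly over each atom lying $i$ generations below that node. A *frame box* $K$ is a product of nodes, and $u_K$ is the product of their densities.

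The next lemma replaces an arbitrary transformation by a frame. Its construction is that of the alphabetic codes of Gilbert and Moore (1959).

**Lemma 4.** *For every candidate $h'$ there is a frame in which each box $B$ of $h'$ that contains an atomic cell can be assigned a frame box $\tilde B$, so that:*

*(i) the boxes $\tilde B$ are disjoint;*

*(ii) each side of $\tilde B$ consists of the atoms contained in the corresponding side of $B$, and possibly the atoms containing its two endpoints;*

*(iii) $\int_Eh'\le4^dm_B\int_Eu_{\tilde B}$ for every atomic cell $E\subset B$.*

**Proof.** Let $T$ be the transformation of $h'$. For each atom $I$ on axis $j$, choose a dyadic interval $D_I\subset T_j(I)$ of at least a quarter of its length. As $D$ runs over the dyadic intervals, the distinct nonempty sets $\{I:D_I\subset D\}$ form a binary tree.

To the side $B_j$, assign the node given by $D=T_j(B_j)$. Then (ii) holds. Disjoint sides receive disjoint nodes, which gives (i). If $I\subset B_j$ lies $i$ generations below this node, then $|T_j(I)|\le4|D_I|\le4\cdot2^{-i}|T_j(B_j)|$. Multiplying over $j$ gives (iii). □

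A *packing* is a family of disjoint frame boxes, possibly empty. The bound that follows does not depend on the number of atoms.

**Lemma 5.** *There are an integer $r$ and a constant $c_2>0$, depending only on $d$, such that for every frame and every integrable $\gamma\ge0$,*

$$\sum_{\text{packings }\mathcal K}\ \prod_{K\in\mathcal K}\Big(c_2\int\min(u_K,\gamma)\Big)^r\le\exp\Big(\int\gamma\Big).$$

**Proof.** Put $\kappa=d+1$ and $V=\int\gamma$. We may assume $V>0$. Write $o(K,K')=\int\min(u_K,u_{K'})$. If $o(K,K')\ge s>0$, then on each axis the two nodes are nested and at most $\log_2(1/s)$ generations apart. For fixed $K$, at most $(3/s)^d$ boxes $K'$ have this property. Thus the $i$-th largest value of $o(K,\cdot)$ is at most $3i^{-1/\kappa}$, and any $\Delta$ of these values sum to at most $6\Delta^{1-1/\kappa}$.

For $\tau\in\{1/2,1/4,\dots\}$, let $\mathcal F_\tau$ consist of the frame boxes with $\tau<\int\min(u_K,\gamma)\le2\tau$. Let $\mathcal F\subset\mathcal F_\tau$ have $m$ members. Apply the Cauchy–Schwarz inequality, on the region under the graph of $\gamma$, to the sum of the indicators of the regions under the graphs of the $u_K$. This gives

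$$\sum_{K,K'\in\mathcal F}o(K,K')\ge(m\tau)^2/V .$$

Put $m_0=6V/\tau^2$. If $m\ge m_0$, it follows that some $K\in\mathcal F$ meets

$$\Delta\ge(m/m_0)^{1+1/\kappa}\tag{7}$$

members of $\mathcal F$, itself included.

For $0<\lambda\le1$, let $Z(\mathcal F)$ be the sum of $\lambda^{|\mathcal K|}$ over packings $\mathcal K\subset\mathcal F$. Set $\beta=1/(2\kappa)$ and

$$\zeta(m)=\min\big(\lambda,\ 4\kappa(m/m_0)^{-1-\beta}\big).$$

We show by induction on $m$ that $\log Z(\mathcal F)\le\sum_{i\le m}\zeta(i)$. Choose a box meeting the largest number $\Delta$ of members, and separate the packings according to whether they contain it. Since $\zeta$ is nonincreasing, it is enough that $e^{-\zeta(m)}+\lambda e^{-\Delta\zeta(m)}\le1$. This follows from

$$\lambda\le\zeta(m)\,e^{(\Delta-1)\zeta(m)} .$$

The last inequality is clear if $\zeta(m)=\lambda$. Otherwise $x=m/m_0>1$, and (7) gives $\Delta\zeta(m)\ge4\kappa x^\beta\ge1+2\log x$. Its right side is then at least $4\kappa x^{1-\beta}\ge1$. This completes the induction.

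Integration yields

$$\log Z(\mathcal F_\tau)\le\int_0^\infty\zeta\lesssim V\tau^{-2}\lambda^{1/(2\kappa+1)} .$$

Take $r=3(2\kappa+1)$ and $\lambda=(2c_2\tau)^r$. The logarithm of the sum in the lemma is at most $\sum_\tau\log Z(\mathcal F_\tau)\le Cc_2^3V$. This is at most $V$ when $c_2$ is small. □

## §5. Uniform deviations of the tests

Let $Q$ be a finite measure, and let $\Pi$ be a Poisson process with intensity measure $Q$. By the *dimension* of a class of functions we mean the Vapnik–Chervonenkis dimension of its subgraphs.

We use the following standard bound. If a countable class has dimension at most $v\ge1$ and its members are bounded in absolute value by a function $F$, then for fixed points $x_i$ and independent random signs $\sigma_i$,

$$\mathbf E\sup_\chi\Big|\sum_i\sigma_i\chi(x_i)\Big|\lesssim\Big(v\sum_iF(x_i)^2\Big)^{1/2}\tag{8}$$

(van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8).

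**Lemma 6.** *Consider a countable class of sums $\chi=\sum_k\chi_k$, where $k$ ranges over a finite set and $\chi_k$ belongs to a class of dimension at most $v_k\ge1$. Suppose that $|\chi|\le F$ and all $|\chi_k|\le F$. If $\lambda>0$ and $\lambda F\le1$, then*

$$\log\mathbf E\exp\Big(\lambda\sup_\chi\int\chi\,d(\Pi-Q)\Big)\lesssim\Big(\sum_k\sqrt{v_k}\Big)^2+\lambda^2\int F^2dQ .$$

**Proof.** By Jensen's inequality, we may replace $Q$ inside the supremum by an independent copy of $\Pi$. The difference of the two processes is a Poisson process of intensity $2Q$ with independent random signs. Condition on its points $x_i$, and put $\Sigma^2=\sum_iF(x_i)^2$. By (8) and the bounded differences inequality (McDiarmid, 1989), the conditional expectation is at most

$$\exp\Big(C\lambda\Sigma\sum_k\sqrt{v_k}+\frac{\lambda^2\Sigma^2}2\Big)\le\exp\Big(C\Big(\sum_k\sqrt{v_k}\Big)^2+\lambda^2\Sigma^2\Big).$$

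Finally, $\log\mathbf Ee^{\lambda^2\Sigma^2}=2\int(e^{\lambda^2F^2}-1)\,dQ\le4\lambda^2\int F^2dQ$. □

**Lemma 7.** *Fix $h\in\mathcal H$, and let $dQ=h\,dx$. There is a random variable $\xi\ge0$ with $\mathbf E\xi\lesssim\sqrt n$ such that, almost surely, for all $h'\in\mathcal H$,*

$$\int\phi_{h,h'}\,d(\Pi-Q)\le C_3\,2^{-\ell_0/2}\|h-h'\|+C_3\,2^{\ell_0/2}\big(\Psi(h)+\Psi(h')\big)+\xi ,$$

*where $C_3$ depends only on $d$.*

**Proof.** Write $D=\|h-h'\|$ and $\Psi=\Psi(h)+\Psi(h')$. We describe the boxes of $h'$ from the heaviest to the lightest, with increasing precision, and chain along these descriptions.

*Step 1: the descriptions.* Put $\epsilon=1/(8d)$, and let $J$ be the least integer with $\epsilon2^J\ge n$. All levels are below $J$. Start with $V_{J+1}=[0,1]^d$ and one atom per axis. For $l=J,J-1,\dots,\ell_0$, do the following.

* On each axis $j$, take every atom $I$ with $Q(V_{l+1}\cap\{x_j\in I\})>\epsilon2^l$, and split it into two intervals that share this mass equally.
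* For each good box $B$ of $h'$ of level at least $l$, let $B^l$ be the union of the current atomic cells contained in $B$.
* Let $V_l$ be the complement of the set of points lying both in some $B^l$ and in a good box of $h$ of level at least $l$.

The boxes $B^l$ grow as $l$ decreases, and $\Omega_l^c\subset V_l\subset V_{l+1}$. By induction, every atom at stage $l$ has $Q(V_{l+1}\cap\{x_j\in I\})\le\epsilon2^l$. The set $B\setminus B^l$ lies in $V_{l+1}$ and is covered by $2d$ such slabs. Therefore

$$Q(B\setminus B^l)\le2^{l-2},\qquad\int_{B^l}\min(h,h')\ge\frac{m_B}2-2^{l-2}\ge2^{l-2}.\tag{9}$$

The *history* $H_l$ records which boxes of $h$ of level at least $l$ are good, and the families $\{B^k\}$ for all $k\ge l$. It determines $V_l$ and the atoms of the next stage. Let $b_l$ be the number of boxes of $h$ of level at least $l$, plus the number of good boxes of $h'$ of level at least $l$. Define

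$$z_l=1+b_l+2^{-l}Q(V_{l+1}),\qquad L_l=\sum_{k=l}^J2^{(k-l)/4}z_k .$$

Both are functions of $H_l$. The largest number $N_l$ of atoms on an axis at stage $l$ satisfies $N_l\lesssim\sum_{k\ge l}z_k$.

The bad boxes of either candidate have total mass at most $2D$. Together with (9), this gives

$$Q(V_{l+1})\le5D+\sum_{\ell(B)\le l}m_B+2^lb_l,$$

where the sum is over the boxes of both candidates. Summing geometric series, we obtain

$$\sum_{l=\ell_0}^J2^{l/2}L_l\lesssim\sum_{l=\ell_0}^J2^{l/2}z_l\lesssim\sqrt n+\Psi+2^{-\ell_0/2}D.\tag{10}$$

*Step 2: the number of histories.* We claim that

$$\sum_{H_l}e^{-CL_l}\le1,\tag{11}$$

where the sum is over the distinct histories produced by members of $\mathcal H$.

Fix $H_{l+1}$, and consider its extensions in which $h'$ has $i$ good boxes of level $l$. There are at most $2^{b_l}$ choices for the good boxes of $h$. An old box $B^{l+1}$ gains at most one atom at each end of each side, so it has at most $4^d$ extensions.

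For the new boxes, use Lemma 4. Let $\gamma$ be the average of $2^{-l}h1_{V_{l+1}}$ over the atomic cells. A new box $B$ lies in $V_{l+1}$ and has $m_B<2^{l+1}$. By Lemma 4(iii) and (9),

$$\int\min(u_{\tilde B},\gamma)\ge4^{-d}2^{-l-1}\int_{B^l}\min(h,h')\ge4^{-d}/8 .$$

By Lemma 5, each of the at most $4^{dN_l}$ frames allows at most $C^ie^{z_l}$ packings $\{\tilde B\}$. By Lemma 4(ii), each $\tilde B$ leaves at most $4^d$ possibilities for $B^l$.

For each $i$ there are thus at most $\exp(C(z_l+N_l))$ extensions. Since $z_l\ge1+i$, we can increase $C$ so that the sum of $\exp(-C(z_l+N_l))$ over all extensions is at most one. Iterating, and using $\sum_{k\ge l}(z_k+N_k)\lesssim L_l$, proves (11).

*Step 3: the good boxes.* Put $V=V_{\ell_0}$. Telescoping the functions $1_{V_l^c}\sum_{k\ge l}\phi_k$ gives

$$\phi_{h,h'}=\phi_{h,h'}1_V+\sum_{l=\ell_0}^J\chi^{(l)},\qquad\chi^{(l)}=1_{V_l^c}\,\phi_l+1_{V_{l+1}\setminus V_l}\sum_{k>l}\phi_k.\tag{12}$$

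Fix $H_l$, and let $h'$ vary over the candidates with this history. We first find an envelope for $\chi^{(l)}$. Let $\rho_j(t)$ be the conditional probability of $V_{l+1}$ given $x_j=t$, under the law proportional to $h$, with $\rho_j=0$ where $h_j=0$. Since $V_{l+1}\supset\Omega_{l+1}^c$, we have, in the notation of §3 and wherever $\eta_l(t)>0$,

$$\eta_l(t)\le1-\frac{\sum_{k>l}a_k(t)}{\sum_{k\ge l}a_k(t)}\le1-\frac{\sum_{k>l}a_k(t)}{h_j(t)}\le\rho_j(t).$$

Split each $\phi_k$ into its $d$ terms, one per axis. Then $\chi^{(l)}$ and all of its terms are bounded in absolute value by

$$F(x)=3d\Big(1_{V_{l+1}}(x)+\sum_j\rho_j(x_j)\Big).$$

This function is determined by the history, and $\int F^2dQ\lesssim Q(V_{l+1})$.

Next we bound the dimensions. On $V_l^c$, the history determines the box $A(x)$ of $h$ and the box $B^l(x)$ that contain $x$, as well as $\ell(x)$. Each term coming from $\phi_k$ is zero outside a fixed subset of $V_l^c$. On this subset, its sign factor has the form

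$$\operatorname{sign}\Big(\alpha_{A(x)}+\alpha'_{B^l(x)}+\sum_js_j(x_j)\Big),$$

with real coefficients $\alpha,\alpha'$ and step functions $s_j$ on $\mathcal G_k$. Its weight is $1$ if $\ell(x)=k$. If $\ell(x)>k$, the weight is $\exp(s(x_j)+t_{\ell(x)}(x_j))$, where

$$s=\log\eta_k-\sum_{i>k}\eta_i,\qquad t_m=\sum_{i\ge m}\eta_i .$$

Here $s$ is a step function on $\mathcal G_k$, possibly taking the value $-\infty$, and $t_m$ is a step function on $\mathcal G_m$.

Put $v=\sum_{i\ge k}z_i$, and consider $p\ge v$ points $(x,y)$ with $x\in[0,1]^d$, $y\in\mathbf R$. The grid $\mathcal G_k$ has at most $2b_k$ cuts per axis, so it can be placed relative to these points in at most $(Cp/v)^{Cv}$ ways. Each coarser grid uses a subset of the cuts of the preceding one. There are thus $C^v$ further choices for these grids and for the intervals on which $s=-\infty$.

After these choices, membership of $(x,y)$ in a subgraph is determined by the signs of two affine functions of $O(v)$ real parameters. The usual bound on the number of faces of a hyperplane arrangement gives $(Cp/v)^{Cv}$ patterns in all. This is less than $2^p$ when $p/v$ is large. Each term from $\phi_k$ therefore ranges over a class of dimension $v_k\lesssim\sum_{i\ge k}z_i$. By the Cauchy–Schwarz inequality,

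$$\Big(\sum_{k\ge l}\sqrt{v_k}\Big)^2\lesssim\sum_{k\ge l}(k-l+1)^2v_k\lesssim L_l .$$

Let $G(H_l)$ be the supremum of $\int\chi^{(l)}d(\Pi-Q)$ over the candidates with history $H_l$. Take $\lambda_l=2^{-l/2}/(3d(d+1))$. Lemma 6 gives $\log\mathbf Ee^{\lambda_lG(H_l)}\lesssim L_l$. By (11), for a large enough $C$, the variable

$$Y_l=\sum_{H_l}\exp\big(\lambda_lG(H_l)-CL_l\big)$$

has mean at most one. Since $\log Y_l\le Y_l$, every $h'$ satisfies

$$\int\chi^{(l)}d(\Pi-Q)\lesssim2^{l/2}(L_l+Y_l).\tag{13}$$

*Step 4: the remainder.* It remains to treat $\phi_{h,h'}1_V$. Use the atoms of stage $\ell_0$ and the frame given by Lemma 4. Mark every atom that contains an endpoint of a side of a box of $h'$. Let $U$ be the set of points of $V$ having some coordinate in a marked atom. The number of boxes of $h'$ is at most $2^{-\ell_0/2}\Psi$, so $Q(U)\le2^{\ell_0/2}\Psi$.

On an atomic cell with no marked side, $h'$ is constant, and each box of $h'$ either contains the cell or misses it. In particular, $V\setminus U\subset\Omega^c$. Thus $\phi_{h,h'}=\operatorname{sign}(h'-h)$ on $V\setminus U$.

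For a frame box $K$ and a level $l$, define

$$E(K,l)=\{x\in K\cap V:h(x)\le4^d2^{l+1}u_K(x)\},\qquad\omega(K,l)=\int\min(u_K,2^{-l}h1_V).$$

Call $(K,l)$ *occupied* if $E(K,l)$ contains at least $2r$ points of $\Pi$, with $r$ as in Lemma 5. The probability of this is at most

$$Q(E(K,l))^{2r}\le\big(4^d2^{l+1}\omega(K,l)\big)^{2r}.\tag{14}$$

Call a bad box $B$ of $h'$ occupied if it contains an atomic cell and $(\tilde B,\ell(B))$ is occupied. Let $\mathcal K$ be the set of pairs $(\tilde B,\ell(B))$ arising from occupied bad boxes.

Let $h''$ be $h'$ with its unoccupied bad boxes deleted. By Lemma 4(iii), each deleted box contains fewer than $2r$ points of $\Pi$ outside $U$ at which $h'\ge h$. Put

$$\chi^*=3d\,1_U+1_{V\setminus U}\operatorname{sign}(h''-h).$$

Deleting boxes can only decrease the sign, so

$$\int_V\phi_{h,h'}\,d(\Pi-Q)\le\int\chi^*d(\Pi-Q)+6d\,Q(U)+4r\Psi.\tag{15}$$

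Now fix a history $H_{\ell_0}$, a frame, a set of marked atoms, and an arbitrary family $\mathcal K$ of disjoint frame boxes with levels. Write $L=L_{\ell_0}$ and $\Gamma=\sum_{(K,l)\in\mathcal K}l$. Consider all functions $\chi^*$ obtained from candidates compatible with these data by retaining exactly the bad boxes listed in $\mathcal K$. This is a nonrandom class.

On $V\setminus U$ the boxes of $h''$ are now known. On each of them, $\log h''$ is the sum of a constant for the box and one constant for each of the $d$ atoms containing the coordinates of $x$. The class therefore has dimension $\lesssim b_{\ell_0}+|\mathcal K|+N_{\ell_0}\lesssim L+\Gamma$, and envelope $3d\,1_V$.

Let $G$ be the supremum of $\int\chi^*d(\Pi-Q)$ over this class, and put $\lambda=2^{-\ell_0/2}/(6d)$. By Lemma 6, $\log\mathbf Ee^{2\lambda G}\lesssim L+\Gamma$. The sets $E(K,l)$ are disjoint, so the occupation events are independent. The Cauchy–Schwarz inequality and (14) give

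$$\mathbf E\big\{e^{\lambda G}1_{[\text{all of }\mathcal K\text{ is occupied}]}\big\}\le e^{C(L+\Gamma)}\prod_{(K,l)\in\mathcal K}\big(c_2\,\omega(K,l)\big)^r .$$

Apply Lemma 5 at each level. The last product sums over $\mathcal K$ to at most $\exp(\sum_{l\ge\ell_0}2^{-l}Q(V))\le e^{2L}$. There are at most $e^{CL}$ choices of the frame and the marks. By (11), for a large enough $C$, the sum

$$Y^*=\sum\exp\big(\lambda G-C(L+\Gamma)\big)\,1_{[\text{all of }\mathcal K\text{ is occupied}]},$$

taken over all these data, has mean at most one. The family $\mathcal K$ arising from $h'$ is occupied and has $\Gamma\lesssim\Psi$. Hence (15) yields

$$\int_V\phi_{h,h'}\,d(\Pi-Q)\lesssim2^{\ell_0/2}(L_{\ell_0}+\Psi+Y^*).\tag{16}$$

Combine (10), (12), (13) and (16), and take

$$\xi=C\Big(\sqrt n+2^{\ell_0/2}Y^*+\sum_{l=\ell_0}^J2^{l/2}Y_l\Big).\qquad\square$$

## §6. The estimate and its performance

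Fix $\ell_0$, depending only on $d$, so that $C_32^{-\ell_0/2}\le c_1/4$. For $h,h'\in\mathcal H$, define

$$\operatorname{pen}(h)=C_32^{\ell_0/2}\Psi(h)+M(h),\qquad t(h,h')=\sum_{i=1}^n\phi_{h,h'}(X_i)-\int\phi_{h,h'}\,\frac{h+h'}2,$$

$$\Delta(h)=\operatorname{pen}(h)+\sup_{h'\in\mathcal H}\big\{t(h,h')-\operatorname{pen}(h')\big\}.$$

Let $\hat h$ be the first member of $\mathcal H$, in a fixed enumeration, with $\Delta(\hat h)<\inf_{\mathcal H}\Delta+1$. The estimate $f_n$ is $\hat h/\int\hat h$, mapped back to $\mathbf R^d$. If $\hat h=0$ or $n<2^{\ell_0}$, it is any fixed density.

**Theorem 1.** *There is a constant $C_d$, depending only on $d$, such that for all $n$, all fixed univariate densities $q_1,\dots,q_d$, and all densities $f$ on $\mathbf R^d$,*

$$\mathbf E\|f_n-f\|\le C_d\Big(R_n^*(f)+\sum_{j=1}^d\|q_j-f_j\|+\frac1{\sqrt n}\Big).$$

**Proof.** The case $n<2^{\ell_0}$ is trivial. Otherwise, take $h$ from Lemma 1. Replace $n$ by a Poisson number of observations with mean $n$, and then thin and add points to change the intensity from $nf$ to $h$. This couples the sample with a Poisson process $\Pi$ of intensity $h$. The number $\nu$ of points added or removed has $\mathbf E\nu\le\sqrt n+\|h-nf\|$.

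Put $Z=\xi+3d\,\nu$. Since $|\phi_{h,h'}|\le3d$, Lemmas 3 and 7 give, for every $h'\in\mathcal H$,

$$\begin{aligned}t(h,h')&\le3d\,\nu+\int\phi_{h,h'}\,d(\Pi-Q)-\frac12\int\phi_{h,h'}(h'-h)\\&\le Z+\operatorname{pen}(h)+\operatorname{pen}(h')-\frac{c_1}4\|h-h'\| .\end{aligned}$$

Thus $\Delta(h)\le Z+2\operatorname{pen}(h)$. Since $t$ is antisymmetric, the same bound gives

$$\Delta(\hat h)\ge\operatorname{pen}(\hat h)-t(h,\hat h)-\operatorname{pen}(h)\ge\frac{c_1}4\|h-\hat h\|-Z-2\operatorname{pen}(h).$$

Therefore $\|h-\hat h\|\lesssim Z+\operatorname{pen}(h)+1$. Take expectations, apply Lemma 1, and use $\|f_n-f\|\le2\|\hat h/n-f\|$. □

To turn this into a selection rule, note that for all densities $f,\tilde f$ and all $m$ and $\theta$,

$$|R_m(f,\theta)-R_m(\tilde f,\theta)|\le2\|f-\tilde f\|.\tag{17}$$

Indeed, the two samples can be coupled so that each pair of observations differs with probability $\|f-\tilde f\|/2$. Changing one observation moves $f_{m,\theta}$ by at most $2/m$.

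Let $\Theta\subset\Theta^*$ be any nonempty family, and take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. From the first, compute any density estimates $\hat f_1,\dots,\hat f_d$ of the marginals. From the second, compute the estimate $f_m$ of Theorem 1 with $q_j=\hat f_j$. Choose $\hat\theta\in\Theta$ to minimize $R_m(f_m,\theta)$ to within $1/n$. By (17) and the separability of $L_1$, this choice can be made measurably from a countable subset of $\Theta$. Finally, let $\psi_n$ be the transformed histogram with parameter $\hat\theta$, computed from the third subsample.

**Theorem 2.** *There is a constant $C_d$, depending only on $d$, such that for all $n\ge3$, all nonempty $\Theta\subset\Theta^*$, and all densities $f$,*

$$\mathbf E\|\psi_n-f\|\le C_d\Big(\inf_{\theta\in\Theta}R_n(f,\theta)+\sum_{j=1}^d\mathbf E\|\hat f_j-f_j\|+\frac1{\sqrt n}\Big).$$

**Proof.** By independence and (17),

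$$\mathbf E\|\psi_n-f\|=\mathbf ER_m(f,\hat\theta)\le\inf_{\theta\in\Theta}R_m(f,\theta)+4\,\mathbf E\|f_m-f\|+\frac1n .$$

Apply Theorem 1 conditionally on the first subsample. It remains to observe that, by (2),

$$R_m(f,\theta)\le\|\bar f-f\|+\sum_A\min\big(2p_A,\sqrt{p_A/m}\big)\lesssim R_n(f,\theta)+\frac1{\sqrt n}.\qquad\square$$

For example, suppose that $f$ is within distance $\varepsilon$ of a density obtained from a positive product density by reweighting $k$ disjoint boxes and discarding the rest of the space. Then $R_n^*(f)\le2\varepsilon+\sqrt{k/n}$ by (17). Theorem 2 with $\Theta=\Theta^*$ gives an error of order $\varepsilon+\sqrt{k/n}$ plus the errors in the marginals. Neither $k$, nor the boxes, nor the factors of the product need be known.

## §7. The additive term

Let $\mathcal M$ be a nonempty class of univariate densities. Let $r_n(\mathcal M)$ be its minimax expected $L_1$ error for $n$ observations, where all estimates are understood to be densities.

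**Theorem 3.** *Let $d\ge2$, and consider the inequality*

$$\mathbf E\|\psi_n-f\|\le A\,R_n^*(f)+D_n\quad\text{for all $f$ with marginals in }\mathcal M.\tag{18}$$

*(a) For $n\ge3$, a data-based transformed histogram satisfies (18) with $A=C_d$ and $D_n=C_d\big(r_{\lfloor n/3\rfloor}(\mathcal M)+n^{-1/2}\big)$.*

*(b) For every $A\ge1$ there is $c(A)>0$ such that, for $n\ge16(2A+1)^2$, any estimate satisfying (18) has $D_n\ge\max\big(r_n(\mathcal M),\,c(A)n^{-1/2}\big)$.*

**Proof.** Part (a) is Theorem 2 with $\Theta=\Theta^*$ and nearly minimax estimates of the marginals.

For (b), fix $q\in\mathcal M$. Given a sample from $p\in\mathcal M$, append independent coordinates with density $q$. The resulting product density has $R_n^*=0$. The first marginal of $\psi_n$, averaged over the appended coordinates, therefore estimates $p$ with expected error at most $D_n$. Hence $D_n\ge r_n(\mathcal M)$.

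Next put $s=4(2A+1)$, and let $\sigma$ equal $-1$ to the left and $1$ to the right of a median of $q$. Consider

$$f^{(0)}(x)=\prod_jq(x_j),\qquad f^{(1)}(x)=f^{(0)}(x)\Big(1+\frac s{\sqrt n}\sigma(x_1)\sigma(x_2)\Big).$$

All marginals equal $q$, and $\|f^{(0)}-f^{(1)}\|=s/\sqrt n$. We have $R_n^*(f^{(0)})=0$, and a partition into four cells shows that $R_n^*(f^{(1)})\le2/\sqrt n$.

Suppose that $D_n\le1/\sqrt n$, as otherwise there is nothing to prove. By Markov's inequality, the event $\|\psi_n-f^{(1)}\|\le s/(2\sqrt n)$ has probability at least $1/2$ under $f^{(1)}$. Under $f^{(0)}$, the likelihood ratio has second moment $(1+s^2/n)^n\le e^{s^2}$. By the Cauchy–Schwarz inequality, the event has probability at least $e^{-s^2}/4$ under $f^{(0)}$. On it, $\|\psi_n-f^{(0)}\|\ge s/(2\sqrt n)$. Thus $D_n\ge se^{-s^2}/(8\sqrt n)$. □

The two bounds have the same order whenever $r_{\lfloor n/3\rfloor}(\mathcal M)=O(r_n(\mathcal M)+n^{-1/2})$. For known marginals, the best additive term is of order $n^{-1/2}$. For a class of marginals with minimax rate $n^{-\alpha}$, $\alpha\le1/2$, it is of order $n^{-\alpha}$ in every fixed dimension $d\ge2$.

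We finish by showing that the transformation must be selected even when the marginals are known. Making them uniform is not enough.

**Theorem 4.** *Let $d=2$. There is $c>0$ such that, for all large even $k$ and $n=k^2$, some density $f$ on $[0,1]^2$ with uniform marginals has $R_n^*(f)\le2n^{-1/4}$, while $R_n(f,\theta)\ge c$ whenever $T$ is the identity on $[0,1]^2$.*

**Proof.** Cut $(0,1/2]$ into $k$ equal intervals, and let $a$ take the values $1/2$ and $3/2$ on them alternately. On the unit square, put

$$f(x,y)=\begin{cases}a(x)a(y),&x\le1/2,\ y\le1/2,\\2-a(x),&x\le1/2<y,\\2-a(y),&y\le1/2<x,\\1,&x>1/2,\ y>1/2.\end{cases}$$

Both marginals are uniform. Take $T_1'=T_2'=a$ on $(0,1/2]$, and $1$ elsewhere. Then $f/g$ is constant on each of $2k+2$ rectangles that partition the square. Hence $R_n^*(f)\le\sqrt{(2k+2)/n}\le2n^{-1/4}$.

Now let $T$ be the identity on the square. For a cell $A$ of any partition, put $A'=A\cap(0,1/2]^2$. The estimate is constant on $A'$. If a side of $A'$ has length at least $1/k$, each value of $a$ occupies at least a quarter of that side. The error on $A'$ is then at least $|A'|/8$.

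The remaining sets $A'$ have both sides shorter than $1/k$. Those that touch the boundary of $(0,1/2]^2$ cover an area of at most $2/k$. Each of the others is a whole cell, with $|A'|/4\le p_A\le9/(4n)$. For large $n$, such a cell is empty with probability at least $e^{-3}$, so its expected error is at least $e^{-3}|A'|/4$. Summing over the cells gives $R_n(f,\theta)\ge e^{-3}(1/4-2/k)/4$. □

## §8. References

J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt, "Sample-optimal density estimation in nearly-linear time," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2017.

Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Inventiones Mathematicae*, vol. 207, pp. 425–517, 2017.

P. J. Bickel, Y. Ritov, and J. A. Wellner, "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Annals of Statistics*, vol. 19, pp. 1316–1346, 1991.

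A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *American Journal of Mathematics*, vol. 99, pp. 1–22, 1977.

W. E. Deming and F. F. Stephan, "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known," *Annals of Mathematical Statistics*, vol. 11, pp. 427–444, 1940.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

L. Devroye and G. Lugosi, "Variable kernel estimates: on the impossibility of tuning the parameters," in: *High Dimensional Probability II*, Birkhäuser, Boston, 2000.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

I. Diakonikolas, J. Li, and L. Schmidt, "Fast and sample near-optimal algorithms for learning multidimensional histograms," *Conference on Learning Theory*, 2018; arXiv:1802.08513.

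E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell System Technical Journal*, vol. 38, pp. 933–967, 1959.

L. A. Goodman, "The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries," *Journal of the American Statistical Association*, vol. 63, pp. 1091–1131, 1968.

D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, pp. 167–172, 1982.

H. Liu, J. Lafferty, and L. Wasserman, "The nonparanormal: semiparametric estimation of high dimensional undirected graphs," *Journal of Machine Learning Research*, vol. 10, pp. 2295–2328, 2009.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

D. Ruppert and D. B. H. Cline, "Bias reduction in kernel density estimation by smoothed empirical transformations," *Annals of Statistics*, vol. 22, pp. 185–210, 1994.

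A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer-Verlag, New York, 1996.

M. P. Wand, J. S. Marron, and D. Ruppert, "Transformations in density estimation," *Journal of the American Statistical Association*, vol. 86, pp. 343–353, 1991.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
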